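# Unlearning without the Hessian: On the Storage Cost of Deleting Data from Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certified unlearning method must remove training examples from a model, given those examples and a state saved at training time. The standard methods save a $d\times d$ Hessian. We determine, up to logarithmic factors, how much must be saved in linear regression with Gaussian features and a sample size proportional to $d$, in both the underparameterized and the overparameterized regime. Supporting $k$ deletions with excess generalization error $\eta$ takes $\widetilde\Theta(kd/\eta)$ bits, for $\eta$ between order $k/d$ and a small constant. Our method saves only an ensemble of about $k/\eta$ randomized ridge models. On every dataset, its output is within an arbitrarily small total variation distance of retraining. It builds on an observation from transfer learning: an overparameterized solution is a shrunken copy of the truth plus evenly spread noise. We amplify such a copy of the deletion update so that its noise becomes the noise of the retrained model. The matching lower bound holds for every learning and deletion algorithm. It also gives the exact limiting error below the threshold: with $o(kd)$ bits, no method generalizes better than a single gradient step.

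## 1. Introduction

Machine unlearning [6] asks that a trained model be corrected, on request, so that it looks as if certain examples had never been used. Retraining achieves this only if the whole training set is kept. The framework of Sekhari et al. [22] therefore gives the deletion algorithm just the examples to be removed and a state computed during training. The size of that state is one of the main costs of unlearning.

The basic certified methods in this framework take a Newton step and then add noise [13, 22, 23]. They keep a Hessian, so a model with $d$ parameters needs a state of order $d^2$ numbers, even for one deletion. Is this necessary? To our knowledge, the question has been open even for least squares. A positive answer must cover every learning algorithm, including those designed to be easy to unlearn. A negative answer must reproduce the distribution of a retrained model without the information needed to compute its mean.

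In this paper we answer the question using an idea from the analysis of transfer learning by Dar and Baraniuk [8]. They show that the minimum-norm solution of $m$ random equations in $d$ unknowns is, on average, $m/d$ times the true vector, and that its remaining error is spread across the coordinates. A source task is thus more useful when it is *amplified*, and its error reaches the target task as additional noise. We treat the deletion update as a source task for which only $m\ll d$ random equations were saved. The amplified solution is a poor estimate of the update. However, a randomized learner produces noise anyway, and the estimation error can take the place of that noise.

This leads to a method whose state is a collection of independent runs of a randomized ridge learner. It returns an affine combination of the saved models, and its certificate holds for every dataset. For Gaussian data with $n\asymp d$ examples, it supports $k$ deletions with excess error $\eta$ using $\widetilde O(kd/\eta)$ bits.

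We then prove that $\Omega(kd/\eta)$ bits are necessary for any method, even under a much weaker certificate. At a small constant excess error, the number of deletions that can be supported is therefore about the number of models that fit in memory. A state of the size of the Hessian is needed only when $k$ is comparable to $n$, up to logarithmic factors. Finally, for smooth strongly convex losses with Lipschitz Hessians, we reduce the state of the Newton method from $d^2$ to $\widetilde O(d^{3/2})$ numbers at the same deletion capacity.

### 1.1. Related Work

Several methods avoid the Hessian by keeping something else that is large. Izzo et al. [16] precompute the hat matrix, and Qiao et al. [18] save one vector per example. Both are quadratic when $n\asymp d$. Other methods access retained examples [3, 26], including methods for overparameterized models [1]. Learners based on sums over examples can be unlearned by subtraction [6]. Regehr et al. [20] nearly determine the statistical cost of unlearning for smooth strongly convex losses, whereas our subject is storage.

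Storage bounds were studied for classification and realizability testing in [7, 12]. Closest to our lower bound, Radić et al. [19] bound the information that forget-only unlearning must retain for given training rules, such as ridge regression with one-hot features. The work [27] gives error floors for least squares under partial knowledge of the retained data. Our bound leaves the training rule free and constrains only its generalization error.

Our proofs borrow several ideas. Boharon and Dar [2] remove the overparameterization bias of pretrained models by rescaling. Shaping compression error into privacy noise is studied in [14]. Updating a Gaussian through combinations of ensemble members is the principle of the ensemble Kalman filter [10], and Nguyen et al. [17] unlearn by reweighting saved posterior samples. Unbiased estimation of exponentials of a variance goes back to Finney [11]. We also use the Hubbard–Stratonovich transformation [15]. The lower bound combines a second-order version of tracing and score attacks [4, 5] with an information inequality of the kind used in [21].

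### 1.2. Paper Organization

Section 2 sets up the problem. Section 3 describes the method, and Section 4 gives the lower bound and the resulting tradeoff. Section 5 treats other losses, and Section 6 concludes. The proofs are in the appendices.

## 2. Unlearning from a Saved State: Problem Definition

### 2.1. Training: Data Model and Reference Solutions

A dataset $S$ consists of $n$ examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, collected in a matrix $X$ and a vector $y$. For $\lambda>0$, let

$$L_S(w)=\tfrac12\|y-Xw\|^2+\tfrac\lambda2\|w\|^2,\qquad G_S=(X^TX+\lambda I)^{-1},\qquad \theta_S=G_SX^Ty .$$

Matrix norms are operator norms unless marked $\|\cdot\|_{\rm F}$.

Certificates are required for all datasets. Error and storage are measured in the *Gaussian model*

$$y_i=x_i^T\beta+\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,\sigma^2),\quad \beta\sim\mathcal N(0,I_d/d),$$

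where all these variables are independent and $n=\lceil\alpha d\rceil$. We fix $\alpha,\sigma>0$, so the problem is overparameterized when $\alpha<1$. Positive constants $c,C$ depend only on $\alpha,\sigma$ and may change between occurrences. Statements about this model are for sufficiently large $d$.

The generalization error of an estimate $w$, after subtracting $\sigma^2$, is $\mathcal E(w)=\mathbb E\|w-\beta\|^2$. In the Gaussian model we set $\lambda=\sigma^2d$. Then $\theta_S$ is the posterior mean and has the smallest possible error, which we denote by $\mathcal E_*$.

Our second reference is one gradient step from the origin with the best step size:

$$\theta_{\rm lin}=X^Ty/D,\qquad D=n+d+1+\lambda .$$

Denote its error by $\mathcal E_{\rm lin}$. As $d\to\infty$ (Appendix A),

$$\mathcal E_{\rm lin}\to\frac{1+\sigma^2}{1+\sigma^2+\alpha},\qquad \mathcal E_*\to\rho,\quad\text{where } \rho\in(0,1)\text{ solves }\ \frac1\rho=1+\frac{\alpha}{\sigma^2+\rho}. \tag{2.1}$$

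The gap $\gamma=\mathcal E_{\rm lin}-\mathcal E_*$ therefore has a positive limit.

### 2.2. Deletion: Certificate, Storage and Excess Error

A *scheme* consists of three randomized maps: a learner $A$, a state $M=M(S)$, and a deletion algorithm $U$. A request is a set $F\subseteq\{1,\dots,n\}$. The algorithm $U$ receives $M$ and the indexed examples $S_F$, and uses fresh randomness. It has no other access to the retained data $S\setminus F$.

**Definition 2.1.** A scheme is *$(\varepsilon,\delta)$-certified with capacity $k$* if, for every dataset $S$ of size $n$, every $F$ with $|F|\le k$, and every event $E$,

$$\Pr[U(M(S),S_F)\in E]\le e^{\varepsilon}\Pr[A(S\setminus F)\in E]+\delta,$$

and the same holds with the two probabilities exchanged.

The definition in [22] is the case $A(S)=U(M(S),\emptyset)$. As there, the certificate concerns the released model for one batch of deletions, and the state is private.

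The *storage* $B$ is the expected length of $M$ in a prefix-free binary encoding. It includes the saved models and any saved randomness. Working memory is not charged. The *excess error* is

$$\eta=\max_{|F|\le k}\ \mathcal E\big(U(M,S_F)\big)-\mathcal E_* .$$

## 3. Deleting Examples with an Ensemble of Models

### 3.1. From an Amplified Solution to a Gaussian Shift

Suppose that we know an update $\Delta\in\mathbb R^d$ only through $V^T\Delta$, where $V$ is a $d\times m$ standard Gaussian matrix. The minimum-norm solution of these equations has mean $(m/d)\Delta$, which is the source of the transfer bias in [8]. For $m\ll d$, amplifying it by $d/m$ gives approximately $VV^T\Delta/m$.

Given $V^T\Delta$, the part of $VV^T\Delta/m$ orthogonal to $\Delta$ is isotropic Gaussian noise, of variance about $\|\Delta\|^2/m$ per direction. If the learner adds noise of variance $s^2$ anyway, then $m\approx\|\Delta\|^2/s^2$ equations should suffice, whatever the dimension. The following lemma makes this precise, for any covariance and with exponentially small error (proof in Appendix B.1).

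**Lemma 3.1.** Let $\Sigma$ be a covariance matrix, $z\in\mathbb R^d$, and $\ell^2=z^T\Sigma z$.

1. Let $V$ have $m\ge6+64\ell^2$ independent $\mathcal N(0,\Sigma)$ columns. There is a randomized rule that sees only $V^Tz$ and chooses a unit vector $u\in\mathbb R^m$ such that $Vu$ is within total variation $2e^{-m/3}$ of $\mathcal N(\Sigma z,\Sigma)$.
2. Let $m\ge6+75\ell^2$. There is a procedure $\mathrm{Shift}$ that sees only $z$ and $m+1$ independent samples of $\mathcal N(\theta,\Sigma)$. It returns an affine combination of them that is within total variation $2e^{-m/3}$ of $\mathcal N(\theta+\Sigma z,\Sigma)$.

The procedure knows neither $\theta$, $\Sigma$ nor $\ell$. Importance resampling, which selects one of the samples, would need exponentially many in $\ell^2$.

### 3.2. The Deletion Procedure

Fix $s>0$. Our learner outputs a sample of

$$\pi_S=\mathcal N(\theta_S,s^2G_S)\ \propto\ \exp(-L_S/s^2).$$

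Deletion multiplies this density by $\exp(\|X_Fw-y_F\|^2/2s^2)$, which changes both its mean and its covariance. This factor is a Gaussian average of exponentials of linear functions of $w$. Lemma 3.1 can apply each of those.

For a dataset $S$, a capacity $k\ge1$ and $\delta\in(0,1)$, define

$$\kappa=1+\frac{\|X\|^2}{\lambda},\qquad r=\max_{|F|\le k}\|X_F\theta_S-y_F\|,\qquad \Lambda=\frac{\kappa r}{s}+\sqrt{\kappa k},$$

$$T=\Big\lceil\kappa\log\frac{2\Lambda}{\delta}\Big\rceil,\qquad m=\Big\lceil6+75\Big(\Lambda+\sqrt{2\kappa\log(4T/\delta)}\Big)^2\Big\rceil,\qquad N=1+T(m+1).$$

Let $h$ be the largest integer power of two with $Nhd\sqrt{\kappa\lambda}/s\le\delta/4$.

**State.** Save $T,m,h$ and $N$ independent samples of $\pi_S$, each rounded to the grid $h\mathbb Z^d$.

**Deletion of $F$.**

1. Replace each saved model by a uniform point of its grid cell. Call the first one $w_0$, and split the others into $T$ blocks of size $m+1$.
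2. For $t=1,\dots,T$, draw $g_t\sim\mathcal N(0,I_{|F|})$ and set
$$a_t=X_Fw_{t-1}-y_F+sg_t,\qquad w_t=\mathrm{Shift}\big(\text{block }t,\ X_F^Ta_t/s^2\big).$$
3. Return $w_T$.

**Theorem 3.2.** For every dataset $S$ and every $F$ with $|F|\le k$, the output is within total variation $\delta$ of $\pi_{S\setminus F}$. The scheme is therefore $(0,\delta)$-certified with capacity $k$.

The proof is in Appendix B.2. Unfavorable data enlarge the state but never weaken the certificate. If the model released before deletion is a separate sample of $\pi_S$, the request may depend on that model as well as on $S$.

In the Gaussian model, $\kappa$ is of constant order and $r^2$ is of order at most $k\log d$. This gives the following bound (proof in Appendix B.3).

**Corollary 3.3.** Let $\delta\le1/d$ and $22k/d\le\eta\le1$. There is a $(0,\delta)$-certified scheme with capacity $k$, excess error at most $\eta$, and storage

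$$B\le C\,\frac{kd}{\eta}\,\log^3\frac1\delta .$$

## 4. When Is Quadratic Storage Necessary?

### 4.1. A Lower Bound for Every Learner

The next theorem places no restriction on the form or the running time of the scheme.

**Theorem 4.1.** Let $1\le k\le n/4$, $\varepsilon\ge0$ and $\delta\le1/d$. Every $(\varepsilon,\delta)$-certified scheme with capacity $k$ satisfies, for every $L\ge1$,

$$\sqrt\eta\left(\sqrt\gamma+CL\sqrt{\frac{B+1}{kd}}\right)\ \ge\ \gamma-C\left(e^{-L^2/8}+\sqrt{\frac kn}+L\sqrt{\frac\varepsilon k}\right). \tag{4.1}$$

The same holds with $B$ replaced by the mutual information $\mathsf I(S;M)$.

The second statement means that saved randomness independent of the data does not help, even if it is free.

The proof (Appendix C.1) examines the vectors $(I-x_jx_j^T)x_i\xi_i$, which describe how the gradient of example $i$ acts through the curvature of example $j$. An estimate that improves on $\theta_{\rm lin}$ must be correlated with these vectors. The certificate forces the correlation to nearly vanish when $i$ is deleted. The deletion algorithm must therefore treat deleted and retained examples differently, in directions set by curvature that it can learn only from the state. The difference it can create is of order $\sqrt{B\eta/(kd)}$.

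### 4.2. The Tradeoff between Storage and Error

Let $B^*(k,\eta)$ be the infimum of the storage over $(\varepsilon,\delta)$-certified schemes with capacity $k$ and excess error at most $\eta$. The following two corollaries are proved in Appendix C.2.

**Corollary 4.2.** If $\delta\le1/d$, $0\le\varepsilon\le ck$ and $Ck/d\le\eta\le c$, then

$$c\,\frac{kd}{\eta}\ \le\ B^*(k,\eta)\ \le\ C\,\frac{kd}{\eta}\,\log^3\frac1\delta .$$

At the endpoint $\eta\asymp k/d$, the storage is that of the Hessian, up to logarithmic factors. Each relaxation of the error reduces it proportionally. In contrast, relaxing the certificate from $\varepsilon=0$ to $\varepsilon=ck$ saves at most logarithmic factors.

Outside a logarithmic window around $B=kd$, we obtain the exact limiting error.

**Corollary 4.3.** Let $d\to\infty$ with $d^{-O(1)}\le\delta\le1/d$ and $\varepsilon=o(k)$.

1. If $B=o(kd)$, then every certified scheme with capacity $k$ satisfies
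$$\liminf\ (\mathcal E_*+\eta)\ \ge\ \frac{1+\sigma^2}{1+\sigma^2+\alpha}.$$
For $k=o(d)$, this value is attained with $O(d\log d)$ bits.
2. If $k=o(d)$ and $B/(kd\log^3d)\to\infty$, then some certified scheme with capacity $k$ and storage at most $B$ has error tending to $\rho$.

For example, take $\alpha=0.8$ and $\sigma^2=0.05$. The two limits are about $0.57$ and $0.31$. The minimum-norm interpolator has limiting error $1-\alpha+\sigma^2\alpha/(1-\alpha)=0.40$ (see [8, Appendix A]). Merely matching its accuracy already requires $\Omega(kd)$ bits.

## 5. Additional Loss Functions

Lemma 3.1 also compresses the Newton method itself. Let $f(\cdot;z)$ be a twice differentiable loss on $\mathbb R^d$ for each example $z$. Assume that $\mu I\preceq\nabla^2f\preceq L_1I$ and that the Hessian is $L_2$-Lipschitz. In this section $\theta_S$ denotes the empirical minimizer, and we assume $\|\nabla f(\theta_S;z)\|\le L_0$ for all $z\in S$.

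For $k\le n/2$ and $\varepsilon,\delta\in(0,1)$, fix

$$K_0=\frac{2L_0L_1}{\mu^2}+\frac{L_0^2L_2}{\mu^3},\qquad s=K_0\Big(\frac kn\Big)^2\frac{\sqrt{2\log(1.25/\delta)}}{\varepsilon}.$$

The learner outputs $\theta_S+\mathcal N(0,s^2I)$. Noise of this order is what the Newton methods [22, 23] add to hide their second-order remainder.

**Proposition 5.1.** This learner has an $(\varepsilon,4\delta)$-certified deletion algorithm with capacity $k$ whose state consists of $O\big(d\,[(\varepsilon n/k)^2+\log(2/\delta)]\big)$ real numbers.

The proof is in Appendix D. Treating the loss parameters as constants, the noise energy $s^2d$ is a small constant when $k\asymp n\sqrt\varepsilon/(d\log(1/\delta))^{1/4}$. This is the capacity obtained in [22]. At that capacity, our state has $\widetilde O(d^{3/2})$ numbers.

## 6. Conclusions

We have shown that certified unlearning in proportional Gaussian linear regression costs $\widetilde\Theta(kd/\eta)$ bits. An ensemble of models attains this cost, because the error of an amplified overparameterized solution can serve as the randomness of retraining. With $o(kd)$ bits, no scheme improves on one gradient step.

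Several questions remain. Our bounds differ by a factor of $\log^3(1/\delta)$. The lower bound assumes isotropic Gaussian features and positive noise, and we do not claim that Proposition 5.1 is optimal. It would also be useful to know the cost of erasing examples from the saved state itself, and of serving a long sequence of requests.

# Appendices

Appendix A derives the facts about the Gaussian model used throughout. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively. We write $\Pi$ for the projection onto the ball of radius $2$ in $\mathbb R^d$.

## A. Mathematical Developments for Section 2

With $\lambda=\sigma^2d$, the posterior of $\beta$ is $\mathcal N(\theta_S,\sigma^2G_S)$. Hence $\mathcal E_*=\sigma^2\,\mathbb E\operatorname{tr}G_S$. Any $w$ computed from $S$ and independent randomness satisfies

$$\mathcal E(w)=\mathcal E_*+\mathbb E\|w-\theta_S\|^2. \tag{A.1}$$

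Adding an example $x$ lowers the trace of a posterior covariance $\Sigma\preceq I/d$ by $\|\Sigma x\|^2/(\sigma^2+x^T\Sigma x)\le1/d$. Therefore, for fixed $F$,

$$\mathcal E(\theta_{S\setminus F})\le\min\{1,\ \mathcal E_*+|F|/d\}. \tag{A.2}$$

Next, $\mathbb E\langle X^Ty,\beta\rangle=n$ and $\mathbb E\|X^Ty\|^2=n(n-1)+n(d+2+\sigma^2d)=nD$. So $\mathcal E_{\rm lin}=1-n/D$ and $\mathbb E\langle\theta_{\rm lin},\beta-\theta_{\rm lin}\rangle=0$. Writing $\phi=\theta_S-\theta_{\rm lin}$ and conditioning on $S$, we obtain

$$\mathbb E\langle\theta_S,\phi\rangle=\mathbb E\|\phi\|^2=\gamma. \tag{A.3}$$

By the Marchenko–Pastur law, $\mathbb E\operatorname{tr}G_S$ converges to the positive solution $g$ of $1/g=\sigma^2+\alpha/(1+g)$. Setting $\rho=\sigma^2g$ gives (2.1). Since $\rho<1$, we have $1/\rho>1+\alpha/(\sigma^2+1)$, so $\lim\gamma>0$.

We also use the standard bound [24, Corollary 5.35]

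$$\Pr\big[\|X\|>\sqrt n+\sqrt d+t\big]\le2e^{-t^2/2}. \tag{A.4}$$

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

Let $b=V^Tz$, so that $b\sim\mathcal N(0,\ell^2I_m)$. Let $(u,u')$ be a uniformly random orthonormal pair in $\mathbb R^m$, independent of $V$. Define

$$q(u\mid b)=\operatorname{Re}\,\mathbb E_{u'\mid u}\,e^{\langle u,b\rangle+\mathrm i\langle u',b\rangle}=e^{\langle u,b\rangle}\,\Omega\big(\|b-\langle u,b\rangle u\|\big).$$

Here $\Omega$ is the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^{m-1}$:

$$\Omega(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t),\qquad \nu=(m-3)/2 .$$

We establish three properties of $q$.

*Total mass.* Rotating $(u,u')$ within its plane preserves its law. So, for fixed $b$, the bounded complex variable $\zeta=\langle u,b\rangle+\mathrm i\langle u',b\rangle$ has a rotation-invariant law. Then $\mathbb E\zeta^j=0$ for $j\ge1$, and $\mathbb E_u\,q(u\mid b)=\operatorname{Re}\mathbb Ee^\zeta=1$.

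*Positivity.* The first positive zero of the Bessel function $J_\nu$ exceeds $\nu$ [25, §15.3]. Thus, when $\|b\|\le\nu$, the function $q(\cdot\mid b)$ is a probability density with respect to the uniform measure on the sphere.

*Shift identity.* For a fixed orthonormal pair, $Vu$ and $Vu'$ are independent $\mathcal N(0,\Sigma)$ vectors. Moreover, $\langle u,b\rangle=\langle z,Vu\rangle$ and $\langle u',b\rangle=\langle z,Vu'\rangle$. For measurable $f:\mathbb R^d\to[0,1]$ and $v\sim\mathcal N(0,\Sigma)$, it follows that

$$\mathbb E_{V,u}\big[q(u\mid b)f(Vu)\big]=e^{-\ell^2/2}\,\mathbb E\big[e^{\langle z,v\rangle}f(v)\big]=\mathbb Ef(v+\Sigma z). \tag{B.1}$$

The rule draws $u$ from $q(\cdot\mid b)$ when $\|b\|\le\nu$, and takes a fixed unit vector otherwise. Let $p=\Pr[\|b\|>\nu]$. Since $\nu\ge m/4$ and $\ell^2\le m/64$, a Chernoff bound gives

$$p\le\Pr[\chi^2_m>4m]\le(4e^{-3})^{m/2}\le e^{-0.8m}.$$

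We have $|q|\le e^{\langle u,b\rangle}$, and $\mathbb Ee^{2\langle u,b\rangle}=e^{2\ell^2}$ for uniform $u$. By Cauchy–Schwarz, the expectation of $f$ under the rule differs from (B.1) by at most $p+e^{\ell^2}\sqrt p\le2e^{-m/3}$. This proves part 1.

For part 2, let $\bar w$ be the mean of the samples, so that $\bar w\sim\mathcal N(\theta,\Sigma/(m+1))$. Form $m$ linear combinations of the samples whose coefficient vectors are orthonormal and sum to zero. Multiply them by $\sqrt{m/(m+1)}$ and collect them in $V$. The columns of $V$ are independent of each other and of $\bar w$, with law $\mathcal N(0,\Sigma')$, where $\Sigma'=m\Sigma/(m+1)$.

Apply part 1 with $z'=(m+1)z/m$. This is allowed because $64\,z'^T\Sigma'z'\le64\cdot\frac76\ell^2\le75\ell^2$. Return $\bar w+Vu$. The claim follows from $\Sigma'z'=\Sigma z$ and $\Sigma'+\Sigma/(m+1)=\Sigma$. ∎

### B.2. Proof of Theorem 3.2

Fix $S$ and $F$. We first analyze an ideal chain, and then account for the errors of $\mathrm{Shift}$ and of rounding.

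**The ideal chain.** Consider the joint density proportional to

$$\exp\Big(-\frac1{s^2}\Big[L_S(w)-\langle a,X_Fw-y_F\rangle+\tfrac12\|a\|^2\Big]\Big). \tag{B.2}$$

Integrating over $a$ shows that its $w$-marginal is $\pi_{S\setminus F}$. Its conditional laws are

$$a\mid w\sim\mathcal N(X_Fw-y_F,\ s^2I),\qquad w\mid a\sim\mathcal N(\theta_S+G_SX_F^Ta,\ s^2G_S).$$

With exact samples and exact shifts, our procedure is the Gibbs sampler for (B.2), started at $a_0=0$.

Let $W=X_FG_SX_F^T$ and $e=X_F\theta_S-y_F$. Since $W$ is a principal submatrix of $XG_SX^T$, we have $0\preceq W\preceq(1-1/\kappa)I$. The ideal chain obeys

$$a_{t+1}=Wa_t+e+s\zeta_{t+1},\qquad \zeta_{t+1}\sim\mathcal N(0,I+W)\ \text{ independently}.$$

Each $a_t$ is thus Gaussian, with mean of norm at most $\kappa r$ and covariance at most

$$s^2(I+W)(I-W^2)^{-1}=s^2(I-W)^{-1}\preceq s^2\kappa I.$$

The stationary law satisfies the same bounds. Gaussian concentration and a union bound give

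$$\Pr\Big[\max_{t\le T}\|a_t\|/s>\Lambda+\sqrt{2\kappa\log(4T/\delta)}\Big]\le\delta/4. \tag{B.3}$$

Couple the chain with a stationary copy $a_t^*$ that uses the same $\zeta_t$. Then $\|a_T-a_T^*\|\le e^{-T/\kappa}\|a_0^*\|$ and $\mathbb E\|a_0^*\|\le s\Lambda$. By Pinsker's inequality, the laws of $w\mid a$ and $w\mid a'$ are within total variation $\|W^{1/2}(a-a')\|/(2s)$. The ideal output is therefore within $e^{-T/\kappa}\Lambda/2\le\delta/4$ of $\pi_{S\setminus F}$.

**Approximate shifts.** Suppose that the saved models are exact samples. Block $t$ is independent of $a_t$. At step $t$, Lemma 3.1 is applied with $\Sigma=s^2G_S$ and $z=X_F^Ta_t/s^2$, so

$$\ell^2=a_t^TWa_t/s^2\le\|a_t\|^2/s^2.$$

Couple the actual chain and the ideal chain step by step. While they agree and the bound in (B.3) holds, the hypothesis of the lemma is satisfied. They separate with probability at most $\delta/4+2Te^{-m/3}\le\delta/2$.

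**Rounding.** Let $p$ be the density of $\pi_S$. Rounding and resampling within the cell replaces $p$ by its cell average $\bar p$. Averaging along coordinate $j$ is an $L^1$ contraction, and it changes $p$ by at most $h\|\partial_jp\|_1$. Also,

$$\|\partial_jp\|_1\le\sqrt{(G_S^{-1})_{jj}}\,/s\le\sqrt{\kappa\lambda}/s.$$

Hence $\|p-\bar p\|_1\le hd\sqrt{\kappa\lambda}/s$. Over all $N$ models, the total variation is at most $\delta/4$.

The three errors sum to at most $\delta$. ∎

### B.3. Proof of Corollary 3.3

Take $s^2=\tau\sigma^2$ with $\tau=\eta/2$. Apply $\Pi$ to the outputs of both the learner and the deletion algorithm, which preserves the certificate.

A sample of $\pi_{S\setminus F}$ has error $(1+\tau)\,\mathcal E(\theta_{S\setminus F})$, which is at most $\mathcal E_*+k/d+\tau$ by (A.2). Projection can increase the loss only when $\|\beta\|>2$, and this contributes at most $Ce^{-cd}$. The total variation error contributes at most $\delta\,\mathbb E(2+\|\beta\|)^2\le9\delta$. The excess error is thus at most $\tau+11k/d\le\eta$.

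For the storage, note that given $X$ we have $y\sim\mathcal N(0,(XX^T+\lambda I)/d)$. The residual $y-X\theta_S=\lambda(XX^T+\lambda I)^{-1}y$ is then a centered Gaussian with covariance at most $\sigma^2I$. Together with (A.4), this gives

$$\kappa=O(1),\qquad r^2=O(k\log d),\qquad \|\theta_S\|=O(1)$$

in $L^p$, for each fixed $p$. Since $\tau\ge1/d\ge\delta$, we get $T=O(\log(1/\delta))$ and $m=O((k/\tau)\log(1/\delta))$ in the same sense.

Encode an integer $j$ with $O(\log(2+|j|))$ bits. Given $S$, each saved coordinate has expected length

$$O\Big(\log\big(2+(\|\theta_S\|+s/\sqrt\lambda)/h\big)\Big),$$

which is $O(\log(1/\delta))$ in every $L^p$. There are $Nd$ coordinates, and the cost of $T,m,h$ is of lower order. Hölder's inequality completes the proof. ∎

## C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

Information is measured in nats. We use only that $\mathsf I(S;M)\le B$, which holds for a prefix-free encoding of expected length $B$.

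Let $F$ be a uniformly random set of size $k$, independent of $(\beta,S,M)$, and let $Z=\Pi(U(M,S_F))$. By (A.1), and since $\Pi$ is a contraction,

$$\|Z\|\le2,\qquad \mathbb E\|Z-\Pi\theta_S\|^2\le\eta. \tag{C.1}$$

Jensen's inequality gives $\mathbb E\|\theta_S-\Pi\theta_S\|^2\le\mathbb E(\|\beta\|-2)_+^2\le Ce^{-cd}$. Then (A.3) and Cauchy–Schwarz yield

$$\mathbb E\langle Z,\phi\rangle\ge\gamma-\sqrt{\gamma\eta}-Ce^{-cd}. \tag{C.2}$$

The rest of the proof bounds the left side from above.

**Step 1: reduction to pairs of examples.** Define

$$\Psi=\sum_{i\ne j}(I-x_jx_j^T)x_i\xi_i=\big((n+d+1)I-X^TX\big)X^T\xi+\sum_i(\|x_i\|^2-d-2)\,x_i\xi_i .$$

We have $\mathbb E[X^T\xi\mid S]=X^T(y-X\theta_S)=\lambda\theta_S$ and $X^TX\theta_S=X^Ty-\lambda\theta_S$. So the first term on the right has conditional mean $\lambda D\phi$ given $S$. The second term has $L^2$ norm $O(d^{3/2})$. Since $Z$ is independent of $\xi$ given $S$, and $\lambda D\asymp d^2$,

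$$\mathbb E\langle Z,\phi\rangle\le\frac{\mathbb E\langle Z,\Psi\rangle}{\lambda D}+\frac C{\sqrt d}. \tag{C.3}$$

For any odd function $\varphi$ and any set $Q$ of ordered pairs of distinct indices,

$$\mathbb E\Big\|\sum_{(i,j)\in Q}(I-x_jx_j^T)x_i\varphi(\xi_i)\Big\|^2=|Q|\,d(d+1)\,\mathbb E\varphi(\xi_1)^2. \tag{C.4}$$

Indeed, terms with different $i$ are orthogonal because $\varphi$ is odd. Terms with the same $i$ and different $j$ are orthogonal because $\mathbb E[I-x_jx_j^T]=0$. Finally, $\mathbb E(I-x_jx_j^T)^2=(d+1)I$.

Put $p_i=x_i\xi_i\mathbf 1\{|\xi_i|\le L\sigma\}$. By (C.4), replacing $x_i\xi_i$ by $p_i$ changes $\Psi$ by at most $Cd^2e^{-L^2/8}$ in $L^2$. Removing the at most $2kn$ pairs that meet $F$ changes it by at most $Cd^2\sqrt{k/n}$. Let

$$a=\mathbb E\langle Z,(I-x_jx_j^T)p_i\rangle,$$

where $(i,j)$ is a uniform ordered pair of distinct indices outside $F$. Then (C.3) gives

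$$\mathbb E\langle Z,\phi\rangle\le C|a|+C\big(e^{-L^2/8}+\sqrt{k/n}\big). \tag{C.5}$$

**Step 2: splitting the data.** Given $F$, choose $J$ uniformly among the subsets of its complement of size $n_2=\lfloor n/2\rfloor$. Let $P$ be the complement of $J$, of size $n_1$. Equivalently, we first choose the partition $(P,J)$ uniformly and then choose $F$ uniformly inside $P$.

Write $\bar p_E$ for the average of $p_i$ over $i\in E$, and set

$$K=I-X_J^TX_J/n_2,\qquad g=\bar p_F-\bar p_P=(1-k/n_1)(\bar p_F-\bar p_{P\setminus F}).$$

Then $a=\mathbb E\langle Z,K\bar p_{P\setminus F}\rangle$. Since $k\le n_1/2$,

$$|a|\le\big|\mathbb E\langle Z,K\bar p_F\rangle\big|+2\big|\mathbb E\langle Z,Kg\rangle\big|. \tag{C.6}$$

**Step 3: the certificate bounds the first term.** Condition on $\beta,F,J$ and the retained examples. Define

$$Y=\langle Z,K\bar p_F\rangle,\qquad Y'=\langle\Pi(A(S\setminus F)),K\bar p_F\rangle .$$

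Both are bounded in absolute value by $Y_0=2\|K\bar p_F\|$.

Given also the retrained model and $\xi_F$, the variable $Y'$ is a centered Gaussian with standard deviation at most $\omega=2L\sigma\|K\|/\sqrt k$. So $Y'$ is symmetric, and $q(t)=\Pr[Y'>t]\le e^{-t^2/2\omega^2}$ for $t>0$.

Apply Definition 2.1 for each value of the deleted examples, and then average over them. For $t>0$ this gives

$$\Pr[Y>t]\le\min\{1,e^\varepsilon q(t)\}+\delta\Pr[Y_0>t],\qquad \Pr[Y<-t]\ge e^{-\varepsilon}q(t)-\delta\Pr[Y_0>t].$$

The same bounds hold for $-Y$. Consider the integral of $\min\{1,e^\varepsilon q\}-e^{-\varepsilon}q$ over $t>0$. If $\varepsilon\le1$, it is at most $(e^\varepsilon-e^{-\varepsilon})\,\omega\sqrt{\pi/2}$. If $\varepsilon>1$, it is at most $\omega(\sqrt{2\varepsilon}+\sqrt{\pi/2})$. In both cases it is at most $3\omega\sqrt\varepsilon$. Therefore

$$|\mathbb EY|\le3\omega\sqrt\varepsilon+2\delta\,\mathbb EY_0 .$$

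Now remove the conditioning. We have $\mathbb E\|K\|^2\le C$ by (A.4), and $\mathbb E\|\bar p_F\|^2\le\sigma^2d/k$. Since $\delta\le1/d$,

$$\big|\mathbb E\langle Z,K\bar p_F\rangle\big|\le CL\sqrt{\varepsilon/k}+C/\sqrt d. \tag{C.7}$$

**Step 4: the storage bounds the second term.** Let $\mathcal G$ be the $\sigma$-field generated by $\beta$, the partition, $S_P$ and $M$. Given $\mathcal G$, the pair $(Z,g)$ depends only on the uniform choice of $F\subseteq P$ and on fresh randomness. It is thus conditionally independent of $S_J$, and

$$\mathbb E[\langle Z,Kg\rangle\mid\mathcal G]=\langle\widehat K,\Gamma\rangle_{\rm F},\qquad\text{where }\ \widehat K=\mathbb E[K\mid\mathcal G],\quad \Gamma=\mathbb E[Zg^T\mid\mathcal G]. \tag{C.8}$$

*Bound on $\Gamma$.* For sampling without replacement, $\mathbb E[g\mid\mathcal G]=0$ and

$$\operatorname{Cov}(g\mid\mathcal G)\preceq\frac1{kn_1}\sum_{i\in P}p_ip_i^T\preceq\frac{L^2\sigma^2\|X_P\|^2}{kn_1}\,I .$$

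Any scalar variable $Y$ and centered vector $g$ satisfy $\|\mathbb E[Yg]\|^2\le\|\operatorname{Cov}g\|\operatorname{Var}Y$. Applying this to each coordinate of $Z$ gives

$$\|\Gamma\|_{\rm F}^2\le\frac{L^2\sigma^2\|X_P\|^2}{kn_1}\ \mathbb E\big[\|Z-\mathbb E[Z\mid\mathcal G]\|^2\ \big|\ \mathcal G\big].$$

By conditional independence, $\mathbb E[Z\mid\mathcal G]=\mathbb E[Z\mid\mathcal G,S]$. So (C.1) implies $\mathbb E\|Z-\mathbb E[Z\mid\mathcal G]\|^2\le\eta$. Let $R=2(\sqrt n+\sqrt d)$, and let $E_0\in\mathcal G$ be the event $\|X_P\|\le R$. Then

$$\mathbb E\big[\|\Gamma\|_{\rm F}^2\mathbf 1_{E_0}\big]\le CL^2\eta/k. \tag{C.9}$$

*Bound on $\widehat K$.* Let $\widetilde X$ be the Frobenius projection of $X_J$ onto the operator-norm ball of radius $R$, and put $\Phi(X_J)=\widetilde X^T\widetilde X/n_2$. The map $\Phi$ is $(2R/n_2)$-Lipschitz for the Frobenius norms. By (A.4), it differs from $X_J^TX_J/n_2$ by at most $Ce^{-cd}$ in $L^2$.

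Let $\nu_0$ be the standard Gaussian law of $X_J$. Under $\nu_0$, an $l$-Lipschitz function $f$ satisfies $\log\mathbb Ee^{t(f-\mathbb Ef)}\le t^2l^2/2$ for all $t$. The Donsker–Varadhan inequality then gives, for every law $\nu$,

$$(\mathbb E_\nu f-\mathbb E_{\nu_0}f)^2\le2l^2\,\mathrm{KL}(\nu\|\nu_0).$$

Take $\nu$ to be the law of $X_J$ given $\mathcal G$, take $f=\langle\Theta,\Phi\rangle_{\rm F}$, and maximize over $\|\Theta\|_{\rm F}=1$. This yields

$$\big\|\mathbb E[\Phi\mid\mathcal G]-\mathbb E\Phi\big\|_{\rm F}^2\le\frac Cd\,\mathrm{KL}(\nu\|\nu_0).$$

The matrix $X_J$ is independent of $(\beta,P,S_P)$, so

$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)=\mathsf I(X_J;M\mid\beta,P,S_P)\le\mathsf I(S,\beta,P;M)=\mathsf I(S;M)\le B.$$

Since $\mathbb EK=0$, we conclude that

$$\mathbb E\|\widehat K\|_{\rm F}^2\le C(B+1)/d. \tag{C.10}$$

The complement of $E_0$ has probability at most $Ce^{-cd}$, and $\langle Z,Kg\rangle$ has a second moment polynomial in $d$, uniformly in $L$. Combining (C.8)–(C.10) by Cauchy–Schwarz gives

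$$\big|\mathbb E\langle Z,Kg\rangle\big|\le CL\sqrt{\frac{(B+1)\eta}{kd}}+Ce^{-cd}. \tag{C.11}$$

**Step 5: conclusion.** Substitute (C.7) and (C.11) into (C.6), then into (C.5), and compare with (C.2). The terms $d^{-1/2}$ and $e^{-cd}$ are at most $C\sqrt{k/n}$. Rearranging gives (4.1). ∎

### C.2. Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* The upper bound is Corollary 3.3. For the lower bound, fix a constant $L$ for which the first subtracted term in (4.1) is at most $\gamma/6$. Choose the constants in the hypotheses so that $k\le n/4$, the other two subtracted terms are each at most $\gamma/6$, and $\eta\le\gamma/16$. Then (4.1) gives

$$CL\sqrt{(B+1)\eta/(kd)}\ge\gamma/4,$$

which proves the claim.

*Corollary 4.3.* A scheme with capacity $k$ also has every smaller capacity, with no larger excess error. If $B=o(kd)$ and $\varepsilon=o(k)$, choose $k'=\lceil t_dk\rceil$, where $t_d\to0$ slowly enough that $B=o(k'd)$ and $\varepsilon=o(k')$. Then $k'=o(n)$. Apply (4.1) with $k'$, let $d\to\infty$, and then let $L\to\infty$. We obtain $\liminf\eta\ge\lim\gamma$, which is the lower bound in part 1.

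To attain it, let the learner return $\Pi((X^Ty+\zeta)/D)$, where $\zeta\sim\mathcal N(0,I)$ and $D$ is a fixed parameter. Save $X^Ty+\zeta$ on a grid of spacing $\delta/d$, which takes $O(d\log d)$ bits in expectation. To delete, resample within the cell, subtract $X_F^Ty_F$, divide by $D$, and project. The rounding argument of Appendix B.2 gives a $(0,\delta)$ certificate. Since $\mathbb E\|\zeta-X_F^Ty_F\|^2/D^2=O(k/d)$, the error is at most $\mathcal E_{\rm lin}+o(1)$.

Part 2 follows from Corollary 3.3, with $\eta\to0$ sufficiently slowly. ∎

## D. Proof for Section 5

Let $H=\sum_{z\in S}\nabla^2f(\theta_S;z)$, and let $H_F$ be the same sum over the deleted examples. Put

$$g_F=\sum_{z\in S_F}\nabla f(\theta_S;z),\qquad \Delta=H^{-1}g_F,$$

so that $\|\Delta\|\le kL_0/(n\mu)$.

We first recall the usual estimate for the Newton step. The gradient of the retained loss at $\theta_S+\Delta$ equals $-g_F+(H-H_F)\Delta=-H_F\Delta$, plus a remainder of norm at most $nL_2\|\Delta\|^2/2$. By strong convexity and $k\le n/2$,

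$$\|\theta_S+\Delta-\theta_{S\setminus F}\|\le\frac{kL_1\|\Delta\|+nL_2\|\Delta\|^2/2}{(n-k)\mu}\le K_0\Big(\frac kn\Big)^2 .$$

Two Gaussians with covariance $s^2I$ are $(\varepsilon,\delta)$-indistinguishable when their means are at distance at most $s\varepsilon/\sqrt{2\log(1.25/\delta)}$ [9, Theorem A.1]. This applies to $\mathcal N(\theta_S+\Delta,s^2I)$ and the retrained model.

Now let $m=\lceil6+64(\varepsilon n/k)^2+3\log(2/\delta)\rceil$, and let $V$ have $m$ independent $\mathcal N(0,s^2I)$ columns. Save $\theta_S$, $V$ and $H^{-1}V$, which is $(2m+1)d$ numbers.

Apply part 1 of Lemma 3.1 with $\Sigma=s^2I$ and the vector $\Delta/s^2$. The rule needs only $V^T\Delta/s^2=(H^{-1}V)^Tg_F/s^2$, which can be computed from the state and the request. Since $K_0\ge2L_0/\mu$, we have $\ell=\|\Delta\|/s\le\varepsilon n/k$. Hence $\theta_S+Vu$ is within total variation $\delta$ of $\mathcal N(\theta_S+\Delta,s^2I)$. The resulting certificate has parameters $\varepsilon$ and $(1+e^\varepsilon)\delta\le4\delta$. ∎

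## References

[1] J. L. Block, A. Mokhtari, and S. Shakkottai. Machine unlearning under overparameterization. 2025.

[2] D. Boharon and Y. Dar. Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531, 2026.

[3] L. Bourtoule et al. Machine unlearning. IEEE S&P, 2021.

[4] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[5] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. Annals of Statistics, 2021.

[6] Y. Cao and J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[7] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. COLT, 2025.

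[8] Y. Dar and R. G. Baraniuk. Double double descent: On generalization errors in transfer learning between linear regression tasks. arXiv:2006.07002, 2020.

[9] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[10] G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. Journal of Geophysical Research, 1994.

[11] D. J. Finney. On the distribution of a variate whose logarithm is normally distributed. Supplement to the Journal of the Royal Statistical Society, 1941.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning–unlearning schemes. COLT, 2023.

[13] C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[14] M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.

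[15] J. Hubbard. Calculation of partition functions. Physical Review Letters, 1959.

[16] Z. Izzo, M. A. Smart, K. Chaudhuri, and J. Zou. Approximate data deletion from machine learning models. AISTATS, 2021.

[17] Q. P. Nguyen, R. Oikawa, D. M. Divakaran, M. C. Chan, and B. K. H. Low. Markov chain Monte Carlo-based machine unlearning: Unlearning what needs to be forgotten. ASIA CCS, 2022.

[18] X. Qiao, M. Zhang, M. Tang, and E. Wei. Hessian-free online certified unlearning. ICLR, 2025.

[19] L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[20] M. Regehr, G. Kamath, and A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

[21] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[22] A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.

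[23] V. M. Suriyakumar and A. C. Wilson. Algorithms that approximate data removal: New results and limitations. NeurIPS, 2022.

[24] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[25] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Second edition, 1944.

[26] J. Xie, L. Zhang, and S. Li. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.

[27] Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.
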